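# PULSE FISHING VERSUS STEADY FISHING IN A DIFFUSIVE HARVESTING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare time-dependent and steady strategies for harvesting a population that diffuses in a bounded domain with no-flux boundary conditions. The environment does not change in time, the cost is linear in the effort, and the criterion is the long-run average gain. For logistic growth we prove that steady strategies secure at least one quarter of the optimal gain, whatever the dimension, the domain, the coefficients, and the cost. They need not be optimal: in every dimension $N\ge2$ we construct a homogeneous logistic habitat, with a marine park and a constant cost outside it, in which a periodic strategy beats all steady measure-valued strategies. For the Pella–Tomlinson law with exponent $\theta$, with $N\ge2$ and a growth rate that may change sign, the largest possible ratio of the two gains has exact order $\log\theta/\log\log\theta$ as $\theta\to\infty$.

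**Key words.** optimal harvesting, pulse fishing, measure-valued controls, periodic control, rearrangement in time

**AMS subject classifications.** 35Q93, 35K57, 49J20, 49N20, 91B76

## 1. Introduction

Let $\varphi(t,x)$ be the density of a fish population in a domain $\Omega\subset\mathbb R^N$, and let $u(t,x)\ge0$ be the fishing effort. We study the model of Coclite and Garavello [8] in an environment that does not depend on time:

$$
\begin{cases}
\partial_t\varphi=\Delta\varphi+g(x,\varphi)-u\varphi,& t>0,\ x\in\Omega,\\
\partial_\nu\varphi=0,& t>0,\ x\in\partial\Omega,\\
\varphi(0,x)=\varphi_0(x),& x\in\Omega .
\end{cases}\tag{1.1}
$$

The source term is the Pella–Tomlinson law [20]

$$
g(x,\varphi)=r(x)\varphi-\alpha(x)\varphi^{1+\theta},\qquad\theta>0,\tag{1.2}
$$

which is logistic for $\theta=1$. A unit of effort at $x$ costs $c(x)$, and the set $\{c=+\infty\}$ is a marine park. The net gain up to time $T$ and the optimal long-run gain are

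$$
J_T(u)=\int_0^T\!\!\int_\Omega(\varphi-c)\,u\,dx\,dt,\qquad
V=\limsup_{T\to\infty}\frac1T\sup_uJ_T(u).\tag{1.3}
$$

Denote by $S$ the supremum of the gain per unit time over the steady states of (1.1), where the effort is allowed to be a measure.

We ask how much is lost by fishing steadily. Without the space variable nothing is lost. In that case

$$
(\varphi-c)u=\Big(1-\frac c\varphi\Big)g(\varphi)-\frac d{dt}(\varphi-c\log\varphi),
$$

so a periodic strategy only earns an average of steady gains; see [7]. With diffusion this argument fails, because a density profile reached along a trajectory need not be sustainable by any nonnegative effort. Averaging in time also fails, because the problem is not concave.

The simulations in [8, section 5] make the question concrete. Over the horizon used there, a rectangular fishing region earns about 40 when it is fixed, 141 when it moves, and 420 when it is fixed but split into sixteen pieces. They leave undecided whether a well-chosen steady strategy can always replace motion.

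Under the hypotheses (H.1)–(H.3) below, we prove the following.

- For logistic growth, $V\le4S$ in every habitat (Theorem 4.1). With a capacity constraint and a convex function of the total cost, as in [8], the estimate holds with 6 in place of 4 (Corollary 4.2).
- For $N\ge2$ one can have $V>S$, even if $r$ and $\alpha$ are positive constants and $c$ is constant outside a marine park (Theorem 5.1).
- For $N\ge2$, let $R_N(\theta)$ be the least constant such that $V\le R_N(\theta)S$ in all habitats, where $r$ may change sign. Theorems 4.1 and 5.2 give absolute constants $C_1,C_2>0$ such that, for large $\theta$,

$$
C_1\frac{\log\theta}{\log\log\theta}\le R_N(\theta)\le C_2\frac{\log\theta}{\log\log\theta}.\tag{1.4}
$$

In particular $1<R_N(1)\le4$, while concavity of $g$ alone yields no universal bound. We do not determine the value of $R_N(1)$. The examples are set in domains with narrow straits, and the advantage obtained in the logistic one is small.

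The steady problem with measure-valued effort was introduced by Bressan and Shen [4] and extended to several dimensions in [3]; see [19] for bounded effort. For the evolution problem, [8] proves existence of relaxed optimal strategies on a finite horizon, and [9] proves local uniqueness in one dimension. In related mean field models, convergence to a steady regime is proved in a perturbative setting in [13], and is left open for a central planner in [14, Remark 1.1]. Pulse fishing is known to arise from age structure [12] and from nonconvex costs [15], neither of which is present here. Periodic closures are studied by simulation in [6]. We know of no earlier habitat-independent comparison of $V$ and $S$ for (1.1), and of no example separating them.

Our upper bounds use the integral of a rearrangement taken in one variable, as in Steiner symmetrization [1]. Here that variable is time; see [17] for a different question about rearrangement in time. The decomposition in section 3 is analogous to Mirsky's partition of an ordered set into antichains [18]. The examples use two classical devices: the reduction of domains with thin channels to ordinary differential equations [11], and the improvement of a steady process by fast oscillations [2].

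Section 2 reduces the long-run problem to periodic strategies. Section 3 shows that, for linear dynamics, a periodic strategy can be split into steady ones without loss. The upper bounds are proved in section 4, and the examples are constructed in section 5.

## 2. Steady and periodic strategies

We call *fishery* a triple $(\Omega,g,c)$ satisfying the following hypotheses.

**(H.1)** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected open set of class $C^\infty$.

**(H.2)** $g$ is given by (1.2), with $r,\alpha\in C^\infty(\overline\Omega)$ and $\alpha>0$ on $\overline\Omega$. The unfished population persists, that is, the Neumann problem for $\Delta\Phi+g(x,\Phi)=0$ has a positive solution $\Phi$.

**(H.3)** $c:\overline\Omega\to[c_*,+\infty]$ is a Borel function, for some $c_*>0$.

The datum $\varphi_0$ is bounded and has a positive infimum. The supremum in (1.3) is taken over bounded $u\ge0$, with the convention $\infty\cdot0=0$. Under the hypotheses of [8], the admissible measure-valued strategies of that paper do not increase this supremum, by [8, Lemma 4.3].

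We freely use the comparison principle, the method of sub- and supersolutions, and parabolic regularity; see [5, 16]. The state $\Phi$ exists if, for instance, $r>0$. It is unique, and when $u=0$ all solutions with data as above converge to it uniformly. Hence every positive periodic solution with $u\ge0$ lies below $\Phi$. Since

$$
g(x,\sigma\varphi)>\sigma g(x,\varphi)\qquad(0<\sigma<1,\ \varphi>0),\tag{2.1}
$$

a nonnegative subsolution remains a subsolution when it is multiplied by $\sigma$.

**Definition 2.1.** A *steady state* is a pair $(\psi,\mu)$, where $0\le\psi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\mu$ is a finite nonnegative measure on $\overline\Omega$ vanishing on sets of zero capacity, such that

$$
\int_\Omega\nabla\psi\cdot\nabla v\,dx+\int_{\overline\Omega}\psi v\,d\mu=\int_\Omega g(x,\psi)v\,dx
\qquad\text{for all }v\in H^1(\Omega)\cap L^\infty(\Omega).
$$

Sobolev functions are identified with their quasi-continuous representatives. We let $S$ be the supremum of $\int(\psi-c)\,d\mu$ over all steady states, and $S_b\le S$ the supremum over those for which $\mu$ has a bounded density.

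The upper bounds will be proved with $S_b$ and the lower bounds with $S$, so all the results hold for both classes.

**Lemma 2.2.** *Let $0\le u\in L^\infty(\Omega)$, and let $\underline\psi\ge0$ be a bounded weak subsolution of the Neumann problem for $\Delta\psi+g(x,\psi)=u\psi$. Then*

$$
S_b\ge\int_\Omega(\underline\psi-c)_+\,u\,dx.
$$

*Proof.* For the smaller effort $u\mathbf 1_{\{\underline\psi>c\}}$, the function $\underline\psi$ is still a subsolution, and large constants are supersolutions. So this effort has a steady density $\psi\ge\underline\psi$. ∎

We write $\langle\cdot\rangle$ for the time average of a periodic function. A *cycle* is a smooth time-periodic pair $(\varphi,u)$, with $\varphi>0$ and $u\ge0$, which solves the first two equations of (1.1). Set

$$
P=\sup_{\text{cycles}}\int_\Omega\big\langle(\varphi-c)_+u\big\rangle\,dx .
$$

**Lemma 2.3.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending on $c$ only through $c_*$, such that*

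$$
J_T(u)\le(P+\varepsilon)T+C_\varepsilon\qquad\text{for all }T\text{ and }u.\tag{2.2}
$$

*If a bounded periodic effort $u$ has a positive periodic solution $\varphi$, then $V\ge\int_\Omega\langle(\varphi-c)_+u\rangle\,dx$. In particular, $V=P$.*

*Proof.* Fix a constant supersolution $M$ above $\varphi_0$ and $\Phi$. Integrating (1.1) shows that the catch $\iint\varphi u$ over any time interval of length $\ell$ is at most $C(\ell+1)$.

As in the proof of [8, Theorem 4.1], we first discard unprofitable effort. Replacing $u$ by $u\mathbf 1_{\{\varphi>c\}}$ increases both $\varphi$ and $J_T$. We may therefore assume that $u=0$ wherever $\varphi\le c$. Choose $\gamma\in(0,1)$ with $\gamma\Phi\le\min\{c_*,\varphi_0\}$. Then $u\,(\gamma\Phi-\varphi)_+=0$. Testing the inequality for $\gamma\Phi-\varphi$ with its positive part and using Gronwall's lemma, we get $\varphi\ge\gamma\Phi$.

Let $\sigma\in(1/2,1)$. Choose $t_1$ so that, at time $t_1$, the unfished solution starting from $M$ is below $\Phi/\sigma$, and the one starting from $\gamma\Phi/8$ is above $\sigma\Phi$. It suffices to consider $T>t_1$. Let $\hat\varphi$ be the solution on $[t_1,T]$ with effort $u$ and $\hat\varphi(t_1)=\sigma\Phi$. By (2.1),

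$$
\hat\varphi\ge\sigma^2\varphi\ge\gamma\Phi/4 .
$$

Take uniformly bounded nonnegative $u_m\in C_c^\infty((t_1,T)\times\Omega)$ converging to $u$ a.e. By the $L^p$ estimates, the corresponding solutions $\hat\varphi_m$ converge uniformly to $\hat\varphi$. Extend $u_m$ by zero to $[t_1,T+t_1]$, and then periodically with period $T$. For large $m$,

$$
\hat\varphi_m(T+t_1)\ge\sigma\Phi=\hat\varphi_m(t_1).
$$

Thus the translates $\hat\varphi_m(\cdot+jT)$ increase, as $j\to\infty$, to the density of a cycle. Letting $m\to\infty$, we find

$$
TP\ge\int_{t_1}^T\!\!\int_\Omega(\sigma^2\varphi-c)u\,dx\,dt\ge J_T(u)-C(t_1+1)-C(1-\sigma^2)(T+1).
$$

This gives (2.2) for $\sigma$ close to 1.

For the second assertion, do not fish until the density exceeds $\sigma\Phi$, and then use the effort $u\mathbf 1_{\{\varphi>c\}}$. The density stays above $\sigma\varphi$. Now let $\sigma\to1$. ∎

It is convenient to describe a cycle by its *depletion* $z$ and its normalized catch $F$:

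$$
z=1-\varphi/\Phi\in[0,1),\qquad F=u(1-z).
$$

Define

$$
Lz=\Phi^{-2}\operatorname{div}(\Phi^2\nabla z),\qquad k=\alpha\Phi^\theta,\qquad\kappa(z)=(1-z)\big(1-(1-z)^\theta\big).
$$

On $[0,1]$ the function $\kappa$ is concave and $0\le\kappa(z)\le\min\{1,\theta z\}$. Equation (1.1) becomes

$$
\partial_tz-Lz+k\,\kappa(z)=F,\qquad\partial_\nu z=0.\tag{2.3}
$$

The *margin* $e=(1-c/\Phi)_+$ is the gain per fish caught from the unfished stock. It satisfies $\bar e:=\sup e<1$. We have

$$
(\varphi-c)_+u=F\,\omega(x,z),\qquad
\omega(x,a)=\begin{cases}\Phi(x)\dfrac{e(x)-a}{1-a},&0\le a<e(x),\\[4pt]0,&a\ge e(x).\end{cases}\tag{2.4}
$$

The function $\omega$ is nonincreasing and uniformly Lipschitz in $a$.

## 3. A periodic problem with linear dynamics

Here we replace $\kappa$ by its tangent at zero. Let $A=-L+\theta k$, with Neumann boundary conditions. This operator is coercive, and its inverse preserves positivity. Inequalities involving $L$ or $A$ are understood weakly, with weight $\Phi^2$ and against all nonnegative test functions in $H^1(\Omega)$.

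The next theorem says that time dependence is of no use for the linearized problem. It requires no concavity or convexity of $\omega$.

**Theorem 3.1.** *Let $z,F\ge0$ be smooth and periodic in time, with a common period, and suppose that*

$$
\partial_tz+Az\ge F,\qquad\partial_\nu z=0.
$$

*Let $\omega(x,a)\ge0$ be any bounded Borel function which is nonincreasing and uniformly Lipschitz in $a\ge0$. Then*

$$
\int_\Omega\big\langle F\,\omega(x,z)\big\rangle\,dx\le\sup_{0\le G\in L^\infty(\Omega)}\int_\Omega G\,\omega(x,A^{-1}G)\,dx.\tag{3.1}
$$

The proof has three steps.

- At each point, we sort the catch by the depletion at which it is taken.
- We remove this catch by a sequence of steady strategies, each used for a fraction $1/n$ of the period, starting from the largest depletions.
- By comparison with the rearrangement of $z$, we show that nothing is left after $n$ steps.

For a set of times $E$ in a period, write $|E|=\langle\mathbf 1_E\rangle$. Let $z^*(s,x)$, $0\le s\le1$, be the continuous nondecreasing rearrangement of $z(\cdot,x)$. The minimum of $\langle z\mathbf 1_E\rangle$ over $|E|=s$ equals $\int_0^sz^*(s',x)\,ds'$. The minimizers are the sets of measure $s$ which satisfy, up to null sets,

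$$
\{t:z(t,x)<z^*(s,x)\}\subset E\subset\{t:z(t,x)\le z^*(s,x)\}.\tag{3.2}
$$

**Lemma 3.2.** *Let $z$ be smooth and periodic in time, with $\partial_\nu z=0$. Let $\Sigma\subset[0,1]$ be a closed interval or a point, let $\Lambda$ be continuous on $\Sigma$, and set*

$$
Z(x)=\min_{|E|\in\Sigma}\Big(\langle z(\cdot,x)\mathbf 1_E\rangle+\Lambda(|E|)\Big).
$$

*Suppose that $G\in L^\infty(\Omega)$ and that, for each $x$, some minimizer $E$ satisfies $\langle(\partial_tz-Lz)(\cdot,x)\mathbf 1_E\rangle\ge G(x)$. Then $Z$ is Lipschitz and $-LZ\ge G$.*

*Proof.* The functions $Z_E=\langle z\mathbf 1_E\rangle+\Lambda(|E|)$ form a bounded subset of $C^2(\overline\Omega)$ and have zero normal derivative. Hence $Z$ is Lipschitz and locally semiconcave. The singular part of its distributional Hessian is nonpositive. By Alexandrov's theorem [10], at a.e. point $Z$ has a second order expansion whose Hessian is the density of the absolutely continuous part.

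Let $x$ be such a point and $E$ a minimizer as in the statement. Since $Z_E$ touches $Z$ from above at $x$,

$$
\nabla Z(x)=\nabla Z_E(x),\qquad -LZ(x)\ge-LZ_E(x).
$$

Put $a=z^*(|E|,x)$. The derivative $\partial_tz(\cdot,x)$ vanishes a.e. on $\{z(\cdot,x)=a\}$. So (3.2) and periodicity give

$$
\langle\partial_tz\,\mathbf 1_E\rangle=\langle\partial_t\min\{z,a\}\rangle=0 .
$$

Therefore $-LZ_E(x)\ge G(x)$, and $-LZ\ge G$ in the sense of distributions in $\Omega$.

Let $d$ be the distance from $\partial\Omega$. Near the boundary, $|\nabla Z_E\cdot\nabla d|\le Cd$ uniformly in $E$, and hence $|\nabla Z\cdot\nabla d|\le Cd$ a.e. Given $0\le v\in C^1(\overline\Omega)$, test the inequality with $v\min\{1,d/\varepsilon\}$. The term containing $\nabla d$ tends to zero with $\varepsilon$. The conclusion follows by density. ∎

*Proof of Theorem 3.1.* Since $z$ is Lipschitz in time, $z^*$ is Lipschitz in $s$, with a constant $\ell>0$ independent of $x$. Fix $n\in\mathbb N$ and put $\delta=\ell/n$. Let $\eta$ equal 0 on $(-\infty,\delta]$, equal 1 on $[2\delta,\infty)$, and be affine in between. Define

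$$
Q(x,a)=\big\langle F(\cdot,x)\,\eta(a-z(\cdot,x))\big\rangle .
$$

This function is Lipschitz, is nondecreasing in $a$, and vanishes at $a=0$.

Start from the constant $w_0=\max z+2\delta$, for which $Q(\cdot,w_0)=\langle F\rangle$ and $Aw_0\ge0$. For $j=1,\dots,n$, solve

$$
\tfrac1nAw_j+Q(x,w_j)=Q(x,w_{j-1}).\tag{3.3}
$$

If $w_{j-1}\ge0$ and $Aw_{j-1}\ge0$, then $0$ is a subsolution and $w_{j-1}$ is a supersolution. By induction we obtain solutions with

$$
0\le w_j\le w_{j-1},\qquad 0\le G_j:=Aw_j\in L^\infty(\Omega).
$$

Set

$$
W_j=A^{-1}Q(\cdot,w_j),\qquad s_j=1-\frac jn,\qquad Z_j(x)=\int_0^{s_j}z^*(s,x)\,ds.
$$

By (3.3), $W_{j-1}-W_j=w_j/n$. Lemma 3.2, with $\Sigma=\{s_j\}$ and $\Lambda=0$, gives

$$
AZ_0\ge\langle F\rangle,\qquad AZ_j\ge B_j:=\big\langle F\,\mathbf 1_{\{z<z^*(s_j,x)\}}\big\rangle .
$$

We claim that

$$
W_j\le Z_j,\qquad j=0,\dots,n.\tag{3.4}
$$

For $j=0$ this is the maximum principle. Assume it for $j-1$. At a point where $W_j>Z_j$,

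$$
w_j=n(W_{j-1}-W_j)<n(Z_{j-1}-Z_j)\le z^*(s_j,x)+\delta .
$$

At such a point $\eta(w_j-z)$ vanishes unless $z<z^*(s_j,x)$, and so $Q(x,w_j)\le B_j$. Testing

$$
A(W_j-Z_j)\le Q(\cdot,w_j)-B_j
$$

with $(W_j-Z_j)_+$ and using coercivity, we obtain (3.4).

Since $Z_n=0$ and $W_n\ge0$, we have $W_n=0$. Hence $Q(\cdot,w_n)=0$, that is, $F\,\eta(w_n-z)\equiv0$. By (3.3), at each $x$,

$$
\frac1n\sum_{j=1}^nG_j\,\omega(x,w_j)=\Big\langle F\sum_{j=1}^n\big[\eta(w_{j-1}-z)-\eta(w_j-z)\big]\,\omega(x,w_j)\Big\rangle .
$$

The square brackets are nonnegative, and their sum is 1 wherever $F>0$. The $j$th bracket vanishes unless $w_j<z+2\delta$. The right-hand side is therefore at least $\langle F\,\omega(x,z+2\delta)\rangle$.

The integral over $\Omega$ of the left-hand side is an average of $n$ competitors in (3.1). Letting $n\to\infty$ completes the proof. ∎

## 4. Efficiency of steady harvesting strategies

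We now return to the nonlinear problem.

**Theorem 4.1.** *Assume* (H.1)–(H.3). *Then*

$$
V\le(1+\theta\bar e)^{1+1/\theta}\,S_b .\tag{4.1}
$$

*In particular, for logistic growth, $V\le(1+\bar e)^2S_b\le4S_b$. If $\theta\ge1$ and $q\ge2$ is an integer with $q^q\ge\theta$, then also*

$$
V\le96\,q\,S_b .\tag{4.2}
$$

The constant in (4.1) tends to 1 as $\bar e\to0$. Thus steady fishing is asymptotically optimal when margins are thin. The least admissible $q$ in (4.2) is asymptotic to $\log\theta/\log\log\theta$, which gives the upper bound in (1.4).

*Proof.* By Lemma 2.3 and (2.4), it suffices to estimate $\int_\Omega\langle F\,\omega(x,z)\rangle\,dx$ for an arbitrary cycle.

*Step 1: proof of* (4.1). Since $\kappa(z)\le\theta z$, equation (2.3) gives $\partial_tz+Az\ge F$, and Theorem 3.1 applies. Given $0\le G\in L^\infty(\Omega)$, set

$$
w=A^{-1}G,\qquad v=(1+\theta w)^{-1/\theta}.
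$$

As a function of $w$, $v$ is convex, with derivative $-v^{1+\theta}$. Consequently $1-v\le w$, and

$$
Lv\ge-v^{1+\theta}Lw=v^{1+\theta}(G-\theta kw)=v^{1+\theta}G-kv(1-v^\theta).
$$

Thus $\Phi v$ is a steady subsolution for the effort $v^\theta G$. Lemma 2.2 yields

$$
S_b\ge\int_\Omega v^{1+\theta}G\,\omega(x,1-v)\,dx\ge\int_\Omega v^{1+\theta}G\,\omega(x,w)\,dx .
$$

Where $\omega(x,w)>0$ we have $w<\bar e$, and so $v^{1+\theta}\ge(1+\theta\bar e)^{-1-1/\theta}$. Together with (3.1), this proves (4.1).

*Step 2: a partition of the domain.* We turn to (4.2). Apply Step 1 to the same cycle, with $c$ replaced by $+\infty$ outside $\{e\le q^{-q}\}$. This change does not increase $S_b$. Hence

$$
\int_{\{e\le q^{-q}\}}\langle F\,\omega(x,z)\rangle\,dx\le2^{1+1/\theta}S_b\le4S_b .\tag{4.3}
$$

For the other points define

$$
\tau(x)=|\{t:z(t,x)<e(x)\}|,\qquad Y(x)=\big\langle F\,\mathbf 1_{\{z<e\}}\big\rangle .
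$$

Then $\langle F\,\omega(x,z)\rangle\le\Phi eY$, and points with $\tau=0$ contribute nothing. To every remaining point there correspond unique $s\in\{2,1,\frac12,\dots\}$ and $i,j\in\{0,\dots,q-1\}$ such that

$$
\frac s2\le\tau<s,\qquad\frac{is}q\le\tau<\frac{(i+1)s}q,\qquad q^{-j-1}<e\le q^{-j}.
$$

Let $D_{s,d}$ be the set of points with a given $s$ and with $j-i=d$. We claim that

$$
\int_{D_{s,d}}\Phi eY\,dx\le12\,s\,S_b .\tag{4.4}
$$

There are $2q-1$ values of $d$, and the values of $s$ add up to 4. So (4.3) and (4.4) imply (4.2).

*Step 3: proof of* (4.4). Fix $s$ and $d$, and write $D=D_{s,d}$. Define a nonincreasing function $\lambda$ on $[0,s)$ by

$$
\lambda=\min\{1,q^{-l-d}\}\quad\text{on }\Big[\frac{ls}q,\frac{(l+1)s}q\Big),\qquad l=0,\dots,q-1,
$$

and put

$$
\zeta(x)=\frac1s\min_{|E|\le\min\{1,s\}}\Big(\langle z(\cdot,x)\mathbf 1_E\rangle+\int_{|E|}^s\lambda(s')\,ds'\Big).
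$$

Let $E$ be a minimizer at $x$. Then $\zeta(x)$ is an average of values of $z$ and $\lambda$, all of which lie in $[0,1]$. Since $\kappa$ is concave and nonnegative there, Jensen's inequality gives

$$
\langle\kappa(z)\mathbf 1_E\rangle\le s\,\kappa(\zeta).\tag{4.5}
$$

Now let $x\in D$. For $s'<\tau(x)$ we have

$$
z^*(s',x)<e(x)\le q^{-j}\le\lambda(s').
$$

The minimum over sets of prescribed measure is therefore strictly decreasing as this measure runs over $[0,\tau(x)]$. Hence $|E|\ge\tau(x)$, and by (3.2) the set $E$ contains $\{z<e\}$ up to a null set. From (2.3), (4.5), and Lemma 3.2 we obtain

$$
-L\zeta+k\,\kappa(\zeta)\ge s^{-1}Y\mathbf 1_D .\tag{4.6}
$$

Using $\{z<e\}$ as a competitor, we also find

$$
\zeta\le e+\frac1q\sum_{l\ge0}q^{-j-l}\le e+2q^{-j-1}\le3e\qquad\text{on }D .
$$

By concavity, $\kappa(\zeta/6)\ge\kappa(\zeta)/6$. So (4.6) shows that $\Phi(1-\zeta/6)$ is a steady subsolution for the effort $Y\mathbf 1_D/\big(6s(1-\zeta/6)\big)$. By Lemma 2.2,

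$$
S_b\ge\frac1{6s}\int_DY\,\omega(x,\zeta/6)\,dx\ge\frac1{12s}\int_D\Phi eY\,dx .
$$

This is (4.4). ∎

The problem in [8] also contains a capacity constraint and a convex function of the total cost. Each of them adds at most 1 to the constant.

**Corollary 4.2.** *Assume* (H.1)–(H.3) *with $\theta=1$. Let $0\le b\in L^\infty(\Omega)$, and let $\Psi:[0,\infty)\to\mathbb R$ be convex, with $\Psi(0)=0$ and $\Psi'(0)=1$. Let $S^\Psi$ be the supremum of*

$$
\int_\Omega\psi v\,dx-\Psi\Big(\int_\Omega cv\,dx\Big)
$$

*over the steady states with a bounded effort $v$ of finite cost such that $\int_\Omega bv\,dx\le1$. Then, as $T\to\infty$,*

$$
\frac1T\int_0^T\!\!\int_\Omega\varphi u\,dx\,dt-\Psi\Big(\frac1T\int_0^T\!\!\int_\Omega cu\,dx\,dt\Big)\le6S^\Psi+o(1),
$$

*uniformly in $\Psi$ and in the bounded efforts $u$ of finite cost with $\frac1T\int_0^T\!\int_\Omega bu\,dx\,dt\le1$.*

*Proof.* We may assume that $K=\frac1T\iint cu>0$. Consider the cost

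$$
\tilde c=\frac{\Psi(K)}K\,c+S^\Psi\Big(b+\frac cK\Big)\ge c .
$$

Let $(\psi,v)$ be a steady state with a bounded effort of finite cost, and put

$$
m=\max\Big\{1,\int_\Omega bv\,dx,\ \frac1K\int_\Omega cv\,dx\Big\}.
$$

The effort $v/m$ is admissible, costs at most $K$, and has a steady density above $\psi$. By the convexity of $\Psi$,

$$
\int_\Omega\Big(\psi-\frac{\Psi(K)}Kc\Big)v\,dx\le mS^\Psi\le S^\Psi\Big(1+\int_\Omega\Big(b+\frac cK\Big)v\,dx\Big).
$$

So the value of $S_b$ for the cost $\tilde c$ is at most $S^\Psi$. By (2.2) and Theorem 4.1,

$$
\frac1T\iint\varphi u-\Psi(K)-2S^\Psi\le\frac1T\iint(\varphi-\tilde c)u\le4S^\Psi+\varepsilon+\frac{C_\varepsilon}T .
$$

Since $\tilde c\ge c_*$, the constant $C_\varepsilon$ does not depend on $u$ or $\Psi$. ∎

## 5. Fisheries in which pulse fishing pays

In this section we show that the constant 4 cannot be replaced by 1, and that (4.2) has the right order.

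**Theorem 5.1.** *Let $N\ge2$, and let $\theta,r,\alpha$ be positive constants. There exist a domain satisfying* (H.1) *and a cost, equal to one positive constant on two balls and to $+\infty$ elsewhere, for which $V>S$. More precisely, a bounded periodic effort has a positive periodic density whose mean gain exceeds $S$.*

**Theorem 5.2.** *Let $N\ge2$, let $n\ge2$ be an integer, and let $\theta\ge16(2n)^{3n}$. There is a fishery with exponent $\theta$, in which $r$ may change sign, such that*

$$
V>\frac n{256}\,S .
$$

The largest admissible $n$ is asymptotic to $\log\theta/(3\log\log\theta)$. This gives the lower bound in (1.4).

Both examples are first built for a finite chain of basins, and then transferred to (1.1).

### 5.1. Chains of basins

A *chain* consists of basins $i=0,\dots,n$ with volumes $m_i>0$, costs $c_i\in(0,+\infty]$, and growth laws

$$
g_i(a)=r_ia-\alpha_ia^{1+\theta},\qquad\alpha_i>0.
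$$

Basins $i-1$ and $i$ are joined by a strait of conductance $d_i>0$, and we put $d_0=d_{n+1}=0$. For $\xi\in[0,\infty)^{n+1}$ define

$$
H_i(\xi)=d_i(\xi_{i-1}-\xi_i)+d_{i+1}(\xi_{i+1}-\xi_i)+m_ig_i(\xi_i),\qquad\pi_i(\xi)=(1-c_i/\xi_i)_+,
$$

where $\pi_i=0$ if $\xi_i\le c_i$.

We call $\xi$ *sustainable* if $H_i(\xi)\ge0$ for all $i$, with equality when $c_i=+\infty$. These vectors form a compact set, because $g_i(\xi_i)\ge0$ at a largest component. Let $S_{\rm ch}$ be the maximum of $\sum_i\pi_iH_i$ on this set.

A *chain cycle* is a positive periodic $C^1$ function $\xi(t)$ such that

$$
h_i:=H_i(\xi)-m_i\dot\xi_i\ge0\qquad\text{for all }i.
$$

Its gain is $P_{\rm ch}=\sum_i\langle\pi_i(\xi)h_i\rangle$.

**Lemma 5.3.** *Fix $N\ge2$, a chain, and a chain cycle. For small $\varepsilon>0$ there are fisheries in $\mathbb R^N$ such that*

$$
S\le\varepsilon\big(S_{\rm ch}+o(1)\big)\qquad\text{as }\varepsilon\to0,
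$$

*and in which a bounded periodic effort has a positive periodic density with mean gain at least $\varepsilon(P_{\rm ch}-o(1))$. The cost equals $c_i$ on a ball $O_i$, for $i=0,\dots,n$, and $+\infty$ elsewhere. If all the $g_i$ coincide, the growth law is $\varepsilon g_0$.*

*Proof. Step 1: the fishery.* Write $x=(y,x')\in\mathbb R\times\mathbb R^{N-1}$ and $I_i=(2i,2i+1)$. Choose $\rho_0\ge0$, continuous on $[0,2n+1]$, smooth in the interior, and positive exactly on $\bigcup I_i$. We require that it describe spherical caps near the two endpoints, and that

$$
B_i=\{y\in I_i,\ |x'|<\rho_0(y)\}
$$

have volume $m_i$. Choose $0\le\rho_1\in C_c^\infty(0,2n+1)$ equal, near $[2i-1,2i]$, to the radius of an $(N-1)$-dimensional ball of volume $d_i$. Put

$$
\rho=\rho_0+\varepsilon^{1/(N-1)}\rho_1,\qquad\Omega=\{0<y<2n+1,\ |x'|<\rho(y)\}.
$$

This domain is smooth and connected. Its straits are cylinders of length 1 and cross-section $\varepsilon d_i$, and the volume of $\Omega\setminus\bigcup B_i$ tends to zero.

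Fix a law $\hat g(y,\cdot)$ of the form (1.2), with smooth coefficients and $\alpha>0$, which equals $g_i$ on $I_i$. Take it independent of $y$ if the $g_i$ coincide. Set $g=\varepsilon\hat g$, fix closed balls $O_i\subset B_i$, and define $c$ as in the statement. Finally, fix $M$ larger than all the components of the chain cycle and such that $\hat g(y,a)<0$ for $a\ge M$.

*Step 2: reduction to the chain.* Let $\chi_i(y)$ be the continuous function which equals 1 on $I_i$, vanishes on the other $I_j$, and is affine on the straits. For $\psi\in H^1(\Omega)$ with $0\le\psi\le M$, set

$$
[\psi]_i=\frac1{m_i}\int_\Omega\chi_i\psi\,dx,\qquad\mathcal E=1+\varepsilon^{-1/2}\|\nabla\psi\|_{L^2(\Omega)} .
$$

We claim that, with $o(1)$ independent of $\psi$,

$$
\|\psi-[\psi]_i\|_{L^1(B_i)}=o(1)\,\mathcal E,\tag{5.1}
$$

$$
\int_\Omega\big(\chi_i\,\hat g(y,\psi)-\varepsilon^{-1}\nabla\psi\cdot\nabla\chi_i\big)\,dx=H_i([\psi])+o(1)\,\mathcal E.\tag{5.2}
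$$

Estimate (5.1) follows from the bound $0\le\psi\le M$ and from Poincaré's inequality on fixed smooth connected subdomains exhausting $B_i$. It takes care of the first term in (5.2).

Let $\tilde\psi(y)$ be the mean of $\psi$ over the cross-section at $y$. Then

$$
\varepsilon^{-1}\int_\Omega\nabla\psi\cdot\nabla\chi_i\,dx=d_i\big(\tilde\psi(2i)-\tilde\psi(2i-1)\big)+d_{i+1}\big(\tilde\psi(2i+1)-\tilde\psi(2i+2)\big).
$$

Let $y_0$ be an endpoint of $I_i$ adjacent to a strait, and let $y$ lie in the middle third of $I_i$. Between these points $\rho'$ is uniformly bounded, so $|\tilde\psi'|$ is at most a constant times the sectional mean of $|\nabla\psi|$. By the Cauchy–Schwarz inequality,

$$
|\tilde\psi(y)-\tilde\psi(y_0)|\le C\,\Big|\int_{y_0}^y\varepsilon\rho^{1-N}\Big|^{1/2}\mathcal E .
$$

The integrand is uniformly bounded and tends to zero pointwise in $I_i$. Averaging in $y$ and using (5.1), we get $\tilde\psi(y_0)=[\psi]_i+o(1)\mathcal E$. This proves (5.2).

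*Step 3: steady states.* For each $\varepsilon$, let $(\psi,\mu)$ be a steady state of finite cost. Then $\mu$ is carried by the balls $O_i$ with $c_i<\infty$. Testing with $(\psi-M)_+$ gives $\psi\le M$, and testing with $\psi$ gives $\mathcal E\le C$. Testing with $\chi_i$ and using (5.2), we find

$$
\varepsilon^{-1}\int_{O_i}\psi\,d\mu=H_i([\psi])+o(1).
$$

Thus every limit point $\bar\xi$ of $[\psi]$ is sustainable.

Since $-\Delta\psi\le C\varepsilon$, the mean value inequality and (5.1) show that $\psi\le[\psi]_i+o(1)$ a.e. in a fixed neighborhood of $O_i$. This bound then holds quasi-everywhere there, and hence $\mu$-a.e. Along a sequence with $[\psi]\to\bar\xi$, we therefore have $\psi-c_i\le(\pi_i(\bar\xi)+o(1))\psi$ at $\mu$-a.e. point of $O_i$. It follows that

$$
\limsup\,\varepsilon^{-1}\int(\psi-c)\,d\mu\le\sum_i\pi_i(\bar\xi)H_i(\bar\xi)\le S_{\rm ch}.
$$

*Step 4: the periodic strategy.* Let $\Theta$ be the period of the chain cycle $\xi$. Put $U_i=(h_i/\xi_i)\mathbf 1_{\{\xi_i>c_i\}}$ and

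$$
u(t,x)=\varepsilon\sum_iU_i(\varepsilon t)\frac{\mathbf 1_{O_i}(x)}{\operatorname{vol}(O_i)}.
$$

Consider a solution of (1.1) whose datum takes values in $[0,M]$, and use the slow time $\tau=\varepsilon t$. The energy inequality gives $\int_0^\Theta\mathcal E^2\,d\tau\le C$. By (5.1) and (5.2), the vector $[\varphi]$ solves

$$
m_i\frac{dX_i}{d\tau}=H_i(X)-U_iX_i\tag{5.3}
$$

up to an error which is $o(1)$ in $L^1(0,\Theta)$, uniformly in the datum. By Gronwall's lemma, $[\varphi]$ stays within $o(1)$ of the solution of (5.3) with the same initial value.

System (5.3) is cooperative. For $\sigma\in(0,1)$, the function $\sigma\xi$ is a uniformly strict subsolution, by (2.1). Hence, for $\varepsilon$ small independently of the datum, $[\varphi(0)]\ge\sigma\xi(0)$ implies

$$
[\varphi]\ge\sigma\xi-o(1)\ \text{ on }[0,\Theta],\qquad[\varphi]\big|_{\tau=\Theta}\ge\sigma\xi(0).
$$

Start from the datum $M$. The translates of the solution by multiples of the period decrease to a periodic solution $\varphi$ with $[\varphi(0)]\ge\sigma\xi(0)$. It is positive by the strong maximum principle. The unfished solution starting from $M$ stays above it and decreases to a positive steady state, so (H.2) holds.

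By (5.1), the mean gain of $(\varphi,u)$ is at least

$$
\varepsilon\Big(\sum_i\langle(\sigma\xi_i-c_i)U_i\rangle-o(1)\Big).
$$

The pair $(\varphi,u)$ does not depend on $\sigma$, and the sum tends to $P_{\rm ch}$ as $\sigma\to1$. ∎

### 5.2. A marine park with two fishing grounds

We place two small fishing basins between two protected ones. The protected basins feel only the average of a fast oscillation, while the cost in the fishing basins is not a convex function of their densities.

*Proof of Theorem 5.1.* A parabolic dilation and a change of the unit of density transform any positive constants $r,\alpha$ into any others, and multiply all gains by one factor. By Lemmas 2.3 and 5.3, it therefore suffices to find a chain with identical growth laws, two fishing basins of equal cost, and $P_{\rm ch}>S_{\rm ch}$.

We use the law

$$
g(a)=\frac{(1+\theta)a-a^{1+\theta}}\theta,
$$

which has its unique maximum at $a=1$, with $g(1)=1$. Take four basins with

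$$
d_1=d_2=d_3=1,\qquad(m_0,m_1,m_2,m_3)=\Big(\frac12,m,m,\frac{99}{100}\Big),
$$

and costs $c_0=c_3=+\infty$, $c_1=c_2=c$.

First set $m=0$, and denote the resulting quantities by $H_i^0$ and $S^0$. Then

$$
H_1^0=\xi_0-2\xi_1+\xi_2,\qquad H_2^0=\xi_1-2\xi_2+\xi_3 .
$$

A sustainable vector attains its largest component at an end of the chain, so these vectors again form a compact set. They satisfy

$$
\xi_1=\xi_0-m_0g(\xi_0),\qquad\xi_2=\xi_3-m_3g(\xi_3),\qquad H_1^0+H_2^0=m_0g(\xi_0)+m_3g(\xi_3).
$$

The total catch $H^0_1+H^0_2$ thus has the unique maximizer

$$
\xi^\circ=\Big(1,\frac12,\frac1{100},1\Big),\qquad H_1^0(\xi^\circ)=\frac1{100},\quad H_2^0(\xi^\circ)=\frac{148}{100}.
$$

The gain never exceeds the catch, and at $\xi^\circ$ it tends to the catch as $c\to0$. Hence the maximizers of the gain tend to $\xi^\circ$ as $c\to0$.

For $\xi_1,\xi_2>c$ the gain is

$$
\Pi(\xi)=H_1^0+H_2^0+4c-cK(\xi),\qquad K(\xi)=\frac{\xi_0+\xi_2}{\xi_1}+\frac{\xi_1+\xi_3}{\xi_2}.
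$$

The Hessian of $K$ with respect to $(\xi_1,\xi_2)$ at $\xi^\circ$ is

$$
\begin{pmatrix}16.16&-10004\\-10004&3\cdot10^6\end{pmatrix},
$$

and its determinant is negative. Fix $c$ so small that, at a maximizer $\bar\xi$ of the gain, this determinant is still negative, $H_1^0,H_2^0>0$, and $\bar\xi_1,\bar\xi_2>c$.

Choose a small vector $(w_1,w_2)$ along which the Hessian of $K$ at $\bar\xi$ is negative, and put

$$
\hat\xi(t)=\bar\xi+(0,w_1,w_2,0)\cos t .
$$

Then $H_i^0(\hat\xi)>0$ and $\hat\xi_i>c$ for $i=1,2$. By Taylor's formula,

$$
\langle\Pi(\hat\xi)\rangle>\Pi(\bar\xi)=S^0.\tag{5.4}
$$

Now let $m>0$. The sustainable vectors are bounded uniformly in $m$, so compactness gives

$$
\limsup_{m\to0}S_{\rm ch}\le S^0.\tag{5.5}
$$

For $\sigma\in(0,1)$ and large $\beta$, define

$$
\xi(t)=\sigma\Big[\hat\xi(\beta t)+\frac{\sin\beta t}\beta\Big(\frac{w_1}{m_0},0,0,\frac{w_2}{m_3}\Big)\Big].
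$$

The derivative of the last term cancels the oscillating flux into the protected basins. Using $H^0_0(\bar\xi)=H^0_3(\bar\xi)=0$, we obtain

$$
\begin{aligned}
h_i&=m_i\big(g(\sigma\bar\xi_i)-\sigma g(\bar\xi_i)\big)+O(\beta^{-1}),&&i=0,3,\\
h_i&=\sigma H_i^0(\hat\xi(\beta t))+O(\beta^{-1}+m\beta),&&i=1,2 .
\end{aligned}
$$

Choose $\sigma$ close to 1, then $\beta$ large, and then $m$ small. In view of (2.1), all the $h_i$ are positive, so $\xi$ is a chain cycle. Its gain is as close as we wish to $\langle\Pi(\hat\xi)\rangle$. By (5.4) and (5.5), $P_{\rm ch}>S_{\rm ch}$. ∎

### 5.3. Many fishing grounds

We now build $n$ fishing grounds of comparable value. Steady exploitation of any one of them makes all the following ones unprofitable. Short pulses on separated time scales allow all of them to be used.

*Proof of Theorem 5.2. Step 1: the chain.* Put $\eta=1/(2n)\le1/4$. For $i\ge0$ and a large integer $\beta$, define

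$$
e_i=\eta^{3i},\qquad D_i=\eta^{-i},\qquad Y_i=\eta D_ie_i=\eta^{2i+1},\qquad p_i=\frac1{Y_ie_i},\qquad a_i=\beta^{-2i-1}.
$$

Consider the chain with $c_0=+\infty$ and

$$
m_i=p_i^2a_i,\quad\alpha_i=\frac{Y_{i+1}p_i^\theta}{a_i}\quad(0\le i\le n),\qquad d_i=p_{i-1}p_iD_i,\quad c_i=\frac{1-e_i}{p_i}\quad(1\le i\le n).
$$

Choose $r_i$ so that $H_i$ vanishes at $(1/p_0,\dots,1/p_n)$. Write $\xi_i=(1-z_i)/p_i$, and introduce the fluxes

$$
X_i=D_i(z_i-z_{i-1})\quad(1\le i\le n),\qquad X_0=X_{n+1}=0 .
$$

A direct computation gives

$$
F_i:=\frac{H_i}{p_i}=X_i-X_{i+1}+Y_{i+1}\kappa(z_i),\qquad\frac{h_i}{p_i}=a_i\dot z_i+F_i.\tag{5.6}
$$

For $i\ge1$ we have $\pi_i=(e_i-z_i)/(1-z_i)$ if $z_i<e_i$, and $\pi_i=0$ otherwise.

*Step 2: steady states.* Let $\xi$ be sustainable. At a smallest component of $z$, (5.6) forces $\kappa(z_i)\ge0$. Hence $0\le z_i\le1$ and $0\le\kappa(z_i)\le1$ for all $i$. Summing (5.6) from $i$ to $n$, we get

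$$
X_i\ge F_i-2Y_{i+1}.\tag{5.7}
$$

The gain of basin $i\ge1$ is at most $p_ie_iF_i=F_i/Y_i$, and it vanishes unless $z_i<e_i$.

We first show that this gain is at most 3. Suppose that $z_i<e_i$. If $X_i>0$, then $z_{i-1}<e_i$, and so $X_{i-1}\le D_{i-1}e_i=Y_i$. Since $F_{i-1}\ge0$, it follows that $X_i\le X_{i-1}+Y_i\le2Y_i$. The bound $X_i\le2Y_i$ is trivial if $X_i\le0$. By (5.7), $F_i\le3Y_i$.

Next suppose that $F_i\ge\eta Y_i$ for some $i\ge1$. Since $Y_{l+1}/D_l=e_{l+1}$, inequality (5.7) gives, for every $j>i$,

$$
z_j\ge\sum_{l=i}^j\frac{X_l}{D_l}\ge\frac{e_{i+1}}\eta-2\sum_{l\ge i}e_{l+1}\ge e_{i+1}\ge e_j .
$$

So all the later basins gain nothing. The basins before the first such index, or all the basins if there is none, gain at most $\eta$ each. Therefore

$$
S_{\rm ch}\le n\eta+3=\tfrac72\qquad\text{for every }\beta.\tag{5.8}
$$

*Step 3: a chain cycle.* Choose a smooth 1-periodic function $f$ with

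$$
0\le f\le\tfrac12,\qquad|\{f\ne0\}|\le\eta,\qquad\langle f\rangle=\eta/8,
$$

and let $f_1$ be a periodic primitive of $f-\eta/8$. Put $y_0=0$ and $y_l(t)=e_lf(\beta^{2l}t)$ for $1\le l\le n$. Define

$$
z_i(t)=\frac{e_n}8+\sum_{l=0}^iy_l(t)+\frac{D_{i+1}e_{i+1}}\beta f_1(\beta^{2i+2}t),
$$

omitting the last term when $i=n$. As $\beta\to\infty$ with $n$ fixed,

$$
X_i=D_iy_i+O(\beta^{-1}),\qquad a_i\dot z_i=D_{i+1}y_{i+1}-\frac{Y_{i+1}}8+O(\beta^{-1})\quad(i<n),
$$

and $a_n\dot z_n=O(\beta^{-1})$.

For large $\beta$ we have $e_n/16\le z_i\le1/2$. The assumption on $\theta$ reads $\theta e_n\ge16$, so

$$
\kappa(z_i)\ge\tfrac12\big(1-\exp(-1)\big)>\tfrac14 .
$$

By (5.6), for large $\beta$,

$$
\frac{h_i}{p_i}\ge D_iy_i+Y_{i+1}\Big(\kappa(z_i)-\frac18\Big)-O(\beta^{-1})\ge D_iy_i\ge0 .
$$

We have thus defined a chain cycle.

Let $i\ge1$. At the times when $y_1=\dots=y_{i-1}=0$, we have $z_i\le3e_i/4$, and hence $\pi_i\ge e_i/4$. Since $p_iD_ie_i^2=1/\eta$,

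$$
\langle\pi_ih_i\rangle\ge\frac1{4\eta}\Big(\frac\eta8-\sum_{l=1}^{i-1}\big\langle f(\beta^{2(i-l)}t)\,\mathbf 1_{\{f(t)\ne0\}}\big\rangle\Big).
$$

By the Riemann–Lebesgue lemma, each term of the sum has a limit at most $\eta^2/8$ as $\beta\to\infty$. Since $(i-1)\eta<1/2$, we get $\langle\pi_ih_i\rangle\ge1/64$ for large $\beta$. Hence $P_{\rm ch}\ge n/64$.

Fix such a $\beta$. By (5.8) and Lemmas 2.3 and 5.3, there are fisheries with

$$
V\ge\varepsilon\Big(\frac n{64}-o(1)\Big),\qquad S\le\varepsilon\Big(\frac72+o(1)\Big).
$$

For small $\varepsilon$ this gives $V>nS/256$. ∎

## References

[1] A. Alvino, G. Trombetti, J. I. Díaz, and P.-L. Lions, *Elliptic equations and Steiner symmetrization*, Comm. Pure Appl. Math., 49 (1996), pp. 217–236.

[2] J. E. Bailey and F. J. M. Horn, *Comparison between two sufficient conditions for improvement of an optimal steady-state process by periodic operation*, J. Optim. Theory Appl., 7 (1971), pp. 378–384.

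[3] A. Bressan, G. M. Coclite, and W. Shen, *A multidimensional optimal-harvesting problem with measure-valued solutions*, SIAM J. Control Optim., 51 (2013), pp. 1186–1202.

[4] A. Bressan and W. Shen, *Measure-valued solutions for a differential game related to fish harvesting*, SIAM J. Control Optim., 47 (2009), pp. 3118–3137.

[5] R. S. Cantrell and C. Cosner, *Spatial Ecology via Reaction-Diffusion Equations*, Wiley, Chichester, 2003.

[6] P. G. Carvalho et al., *Optimized fishing through periodically harvested closures*, J. Appl. Ecol., 56 (2019), pp. 1927–1936.

[7] C. W. Clark, *Mathematical Bioeconomics*, 2nd ed., Wiley, New York, 1990.

[8] G. M. Coclite and M. Garavello, *A time-dependent optimal harvesting problem with measure-valued solutions*, SIAM J. Control Optim., 55 (2017), pp. 913–935.

[9] G. M. Coclite, M. Garavello, and L. V. Spinolo, *Optimal strategies for a time-dependent harvesting problem*, Discrete Contin. Dyn. Syst. Ser. S, 11 (2018), pp. 865–900.

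[10] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[11] J. K. Hale and J. Vegas, *A nonlinear parabolic equation with varying domain*, Arch. Rational Mech. Anal., 86 (1984), pp. 99–123.

[12] R. Hannesson, *Fishery dynamics: A North Atlantic cod fishery*, Canad. J. Econom., 8 (1975), pp. 151–173.

[13] Z. Kobeissi, I. Mazari-Fouquer, and D. Ruiz-Balet, *Mean-field games for harvesting problems: Uniqueness, long-time behaviour and weak KAM theory*, arXiv:2406.06057, 2024.

[14] G. Lamonaca, I. Mazari-Fouquer, and G. Nadin, *Uniqueness and non-uniqueness for the mean field control of fisheries*, arXiv:2606.30106, 2026.

[15] T. R. Lewis and R. Schmalensee, *Nonconvexity and optimal exhaustion of renewable resources*, Internat. Econom. Rev., 18 (1977), pp. 535–552.

[16] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, River Edge, NJ, 1996.

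[17] I. Mazari, *A note on the rearrangement of functions in time and on the parabolic Talenti inequality*, arXiv:2203.05913, 2022.

[18] L. Mirsky, *A dual of Dilworth's decomposition theorem*, Amer. Math. Monthly, 78 (1971), pp. 876–877.

[19] M. G. Neubert, *Marine reserves and optimal harvesting*, Ecol. Lett., 6 (2003), pp. 843–849.

[20] J. J. Pella and P. K. Tomlinson, *A generalized stock production model*, Bull. Inter-Am. Trop. Tuna Comm., 13 (1969), pp. 419–496.
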